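# On Independent Ensemble Learning from a Sign-Rank Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard argument for ensemble learning assumes that the unit models err independently and then lets their number grow. We ask how many linear classifiers on $d$ features can err independently at all, at a constant error rate and under the most favorable data distribution. The answer is exactly $d+1$ for mutual independence, $\Theta(d^2)$ for pairwise independence, and $d^{1+\Theta(1/k)}$ for $k$-wise independence. The usual analysis of voting needs only a bound on the $k$th moment of each weighted vote. Under that condition the answer is $\Theta(d^{1+2/k})$ for every even $k$. The upper bounds improve the quadratic bound that follows from Forster's theorem. The constructions rest on a composition rule for sign-rank, which also shows that the $N\times N$ Sylvester–Hadamard matrix has sign-rank $\Theta(\sqrt N)$.

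## 1 Introduction

Zhang, Cui and Gouza [1] begin their analysis of ensembles with a classical estimate. If $n$ unit models err independently, each with probability at most $\epsilon<1/2$, then their majority vote errs with probability at most $\exp(-n(1-2\epsilon)^2/2)$. They set this estimate aside because trained models tend to be correlated. They then take the unit models to be linear classifiers and count how many are needed for approximation.

These two steps suggest a different count: **how many linear unit models can satisfy the independence assumption?** We allow any classifiers, any data distribution and any true mapping. An upper bound is therefore a limit that no training procedure can overcome.

Formally, let $f^1,\dots,f^n$ be linear classifiers on $\mathbb R^d$, and let $(\mathbf x,y)$ be a random instance with label $y\in\{\pm1\}$. The *outcome vector* is
$$\mathbf s=\big(yf^1(\mathbf x),\dots,yf^n(\mathbf x)\big)\in\{\pm1\}^n,$$
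so $s_i=-1$ means that model $i$ errs. For a fixed error rate, the largest possible $n$ depends on what is required of $\mathbf s$:

- mutual independence allows exactly $d+1$ models (Theorem 1);
- pairwise independence allows $\Theta(d^2)$ (Theorem 3);
- concentration of all weighted votes in the $k$th moment, for even $k$, allows $\Theta(d^{1+2/k})$ (Theorems 2 and 3);
- $k$-wise independence, for even $k$, allows between $d^{1+1/(k-1)-o(1)}$ and $O(d^{1+2/k})$ (Theorems 2 and 4).

In the last item the excess of the exponent over $1$ is determined within a factor of two. We do not determine it exactly for $k>2$.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the upper bounds and Section 5 gives the constructions. Section 6 draws consequences for sign-rank, and Section 7 concludes.

## 2 Related Works

**Ensemble Learning**: The independent-errors argument goes back to Condorcet, and it is a standard motivation for ensembles [2, 3]. We have not found an earlier study of how many linear classifiers can have $k$-wise independent errors.

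**Sign-Rank**: Paturi and Simon [4] showed that the binary logarithm of sign-rank equals unbounded-error communication complexity up to an additive constant. Forster [5] proved that an $n\times m$ sign matrix $\mathbf S$ has sign-rank at least $\sqrt{nm}/\|\mathbf S\|$. Sherstov [6] deduced that halfspaces in $\mathbb R^d$ have statistical query dimension less than $2(d+1)^2$, against a trivial lower bound of $d+1$. These are the closest earlier results.

Forster's bound never exceeds $\sqrt n$ on a matrix with $n$ rows, so it gives only a quadratic bound in our problem. The limits of the known lower-bound methods are studied in [7]. For the $N\times N$ Sylvester–Hadamard matrix, the best earlier upper bound we know is $O(N^{\log_4 3})$, an exponent of about $0.79$. It dates from Forster's work and tensors a three-dimensional realization of the $4\times4$ case.

**Borrowed Techniques**: Our upper bound starts from Forster's normalization theorem and his estimate of the average margin. The quadratic weights in Lemma 4 are Strassen's device for degenerating tensors [8]. Exchanging two indices through their sum is familiar from network coding [9]. Section 5.1 uses the BCH sample space of Alon, Babai and Itai [10]. Section 5.2 hashes by sums of table lookups, in the tradition of [11], and uses the standard deletion method.

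## 3 Notations and Terminology Definitions

### 3.1 Notations

Vectors and matrices are bold. For a random variable $X$ we write $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. Throughout, $d\ge2$ and $0<\epsilon\le1/2$, and $Q$ is a power of two with
$$1/\epsilon\le Q\le 2/\epsilon .$$
Multiplicative constants hidden by $O$, $\Omega$ and $\Theta$ may depend on $k$ and $\epsilon$.

### 3.2 Terminology Definitions

**Definition 1 (Linear Ensemble).** A *linear unit model* outputs $+1$ if $\mathbf w^\top\mathbf x+w_0\ge0$ and $-1$ otherwise. This covers the decisions of linear SVMs and of logistic regression. An *$\epsilon$-ensemble* consists of linear unit models on $\mathbb R^d$ and a distribution of $(\mathbf x,y)$ under which every error rate lies in $[\epsilon/2,\epsilon]$.

Some lower limit on the error rate is needed, since copies of a perfect classifier are trivially independent.

**Definition 2 (Independent Ensemble).** An ensemble is *$k$-wise independent* if every set of at most $k$ coordinates of $\mathbf s$ is mutually independent. Let $N_k(d,\epsilon)$ be the largest size of such an $\epsilon$-ensemble. We write $N_\infty(d,\epsilon)$ for mutual independence.

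**Definition 3 (Concentrated Ensemble).** For even $k$, an ensemble is *$k$-concentrated* if
$$\|\mathbf v^\top(\mathbf s-\mathbb E\mathbf s)\|_{L^k}\le 2k\,\|\mathbf v\|_2\qquad\text{for all weights }\mathbf v\in\mathbb R^n .$$
Let $M_k(d,\epsilon)$ be the largest size of such an $\epsilon$-ensemble.

Any larger constant in place of $2k$ gives the same order of growth. For $\epsilon<1/2$, Markov's inequality bounds the error of the majority vote of a $k$-concentrated ensemble by
$$\left(\frac{2k}{(1-2\epsilon)\sqrt n}\right)^{k}. \tag{1}$$

**Definition 4 (Sign-Rank).** The *sign-rank* $\operatorname{srk}(\mathbf S)$ of a $\pm1$ matrix is the least $D$ for which there are vectors $\mathbf u_i,\mathbf z_j\in\mathbb R^D$ with $S_{ij}\,\mathbf u_i^\top\mathbf z_j>0$ for all $i,j$. The sign-rank of a random sign vector is that of the matrix whose columns are its possible values.

Sign-rank is at most rank, and repeating columns does not change it.

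## 4 Independent Ensembles of Linear Unit Models

### 4.1 Mutually Independent Ensembles

**Lemma 1.** *A random vector $\mathbf s\in\{\pm1\}^n$ has the law of the outcome vector of some linear unit models on $\mathbb R^d$ if and only if $\operatorname{srk}(\mathbf s)\le d+1$. The label can then be taken to be a function of the instance.*

*Proof.* Given the models, choose one pair $(\mathbf x_j,y_j)$ for each possible value of $\mathbf s$. Raise every bias slightly, so that no chosen instance lies on a decision boundary and none of their predictions changes. Then $\mathbf u_i=(\mathbf w^i,w_0^i)$ and $\mathbf z_j=y_j(\mathbf x_j,1)$ realize the signs in $\mathbb R^{d+1}$.

Conversely, take a realization in $\mathbb R^{d+1}$. Its inequalities are strict, so we may perturb the $\mathbf z_j$ until their last coordinates are nonzero and no two are parallel. After positive rescaling, $\mathbf z_j=y_j(\mathbf x_j,1)$ with distinct $\mathbf x_j$. Give $(\mathbf x_j,y_j)$ the probability of the $j$th value of $\mathbf s$, and read each $\mathbf u_i$ as a weight vector and a bias. ∎

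**Theorem 1.** $N_\infty(d,\epsilon)=d+1$.

*Proof.* A vector of $d+1$ independent signs has sign-rank at most $d+1$, so Lemma 1 gives the lower bound.

Suppose $n\ge d+2$ and take a realization in $\mathbb R^{d+1}$. There is $\mathbf c\ne\mathbf 0$ with $\sum_i c_i\mathbf u_i=\mathbf 0$. Under mutual independence every sign pattern occurs, including one with $s_i=\operatorname{sign}(c_i)$ whenever $c_i\neq0$. Its vector $\mathbf z$ satisfies $\sum_i c_i\mathbf u_i^\top\mathbf z>0$, a contradiction. ∎

Thus $n$ cannot tend to infinity in the exponential estimate of Section 1. A mutually independent $\epsilon$-ensemble is unanimously wrong with probability at least $(\epsilon/2)^{d+1}$.

### 4.2 General Upper Bound from Higher Moments

We use a standard moment estimate and one published theorem.

**Lemma 2.** *Let $k$ be even, and let $t_1,\dots,t_n\in[-1,1]$ be $k$-wise independent with mean zero. Then $\|\mathbf v^\top\mathbf t\|_{L^k}\le\sqrt k\,\|\mathbf v\|_2$.*

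*Proof.* The $k$th moment is unchanged if the $t_i$ are made mutually independent. Given $\mathbf t$, draw independent signs $r_i$ with conditional means $t_i$. Unconditionally, these are independent uniform signs. Jensen's inequality gives $\mathbb E(\mathbf v^\top\mathbf t)^k\le\mathbb E(\mathbf v^\top\mathbf r)^k$. Termwise comparison with standard Gaussians bounds the right side by $(k-1)!!\,\|\mathbf v\|_2^k\le k^{k/2}\|\mathbf v\|_2^k$. ∎

Taking $\mathbf t=(\mathbf s-\mathbb E\mathbf s)/2$ shows that a $k$-wise independent ensemble satisfies Definition 3 with the constant $2\sqrt k$. In particular, $N_k\le M_k$.

**Lemma 3 (Forster [5]).** *Let $n\ge D$, and suppose any $D$ of the vectors $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^D$ are linearly independent. Then there is an invertible matrix $\mathbf A$ such that the unit vectors $\hat{\mathbf u}_i=\mathbf A\mathbf u_i/\|\mathbf A\mathbf u_i\|_2$ satisfy $\sum_i\hat{\mathbf u}_i\hat{\mathbf u}_i^\top=(n/D)\mathbf I$.*

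**Theorem 2.** *Let $k$ be even, and let $\mathbf s\in\{\pm1\}^n$ be a random vector of sign-rank $D$. Suppose that $|\mathbb Es_i|\le1-\gamma$ for all $i$, where $\gamma>0$. Suppose also that $\|\mathbf v^\top(\mathbf s-\mathbb E\mathbf s)\|_{L^k}\le K\|\mathbf v\|_2$ for all $\mathbf v$. Then*
$$n\le (K/\gamma)^2\,D^{1+2/k}. \tag{2}$$
*Consequently,*
$$N_k(d,\epsilon)\le\frac{4k}{\epsilon^2}(d+1)^{1+2/k},\qquad M_k(d,\epsilon)\le\frac{4k^2}{\epsilon^2}(d+1)^{1+2/k}.$$

*Proof.* We find $n$ fixed weighted votes such that every possible outcome makes some of them large. The moment condition then limits $n$.

**Part 1: Normalization.** We have $D\le n$. Perturb a realization so that Lemma 3 applies. Replace each $\mathbf u_i$ by $\hat{\mathbf u}_i$, and each $\mathbf z_j$ by the unit vector in the direction $\mathbf A^{-\top}\mathbf z_j$. No sign changes.

Let $\mathbf U$ be the $n\times D$ matrix with rows $\hat{\mathbf u}_i^\top$. Since $\mathbf U^\top\mathbf U=(n/D)\mathbf I$, the matrix
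$$\mathbf P=(D/n)\,\mathbf U\mathbf U^\top$$
is the orthogonal projection onto the column space of $\mathbf U$. Row $i$ of $\mathbf P$ has squared norm $P_{ii}=D/n$.

**Part 2: An inequality for every outcome.** Fix a possible value of $\mathbf s$, with unit vector $\mathbf z$. Put $\mathbf g=\mathbf U\mathbf z$ and $\mathbf t=\mathbf s-\mathbb E\mathbf s$. Since $|g_i|\le1$,
$$\|\mathbf g\|_1\ge\|\mathbf g\|_2^2=n/D .$$
Both $g_i$ and $t_i$ have the sign $s_i$, and $|t_i|\ge\gamma$. Using $\mathbf P\mathbf g=\mathbf g$, we get
$$\gamma\|\mathbf g\|_1\le\mathbf g^\top\mathbf t=\mathbf g^\top\mathbf P\mathbf t\le\sum_i|g_i|\,|(\mathbf P\mathbf t)_i| .$$
The numbers $|g_i|/\|\mathbf g\|_1$ sum to one, and each is at most $D/n$. By Jensen's inequality,
$$\gamma^k\le\sum_i\frac{|g_i|}{\|\mathbf g\|_1}\,|(\mathbf P\mathbf t)_i|^k\le\frac Dn\sum_i|(\mathbf P\mathbf t)_i|^k. \tag{3}$$

**Part 3: Averaging.** The matrix $\mathbf P$ does not depend on the outcome. Hence each $|(\mathbf P\mathbf t)_i|^k$ has expectation at most $K^k(D/n)^{k/2}$. Averaging (3) gives $\gamma^k\le DK^k(D/n)^{k/2}$, which is (2).

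In an $\epsilon$-ensemble, $0\le\mathbb Es_i\le1-\epsilon$ and $D\le d+1$. Take $\gamma=\epsilon$, with $K=2\sqrt k$ for $N_k$ and $K=2k$ for $M_k$. ∎

Since $N_k$ is nonincreasing in $k$, odd $k\ge3$ is covered by the bound for $k-1$. Also, with $k_0=2\lceil\ln(d+1)\rceil$, every $k\ge k_0$ satisfies $N_k(d,\epsilon)\le4ek_0\epsilon^{-2}(d+1)$. Independence of logarithmic order therefore already limits the size to order $d\log d$.

## 5 Size Analysis of Independent Ensembles

### 5.1 Value of $n$ with One Switching Step

Suppose a sign matrix is cut into an $m\times m'$ grid of blocks, each of sign-rank at most $r$. Giving each block its own coordinates uses dimension $mm'r$. The next lemma lets all blocks on an antidiagonal share their coordinates.

**Lemma 4 (Switching).** *Partition the rows of a sign matrix $\mathbf S$ into $m$ groups and its columns into $m'$ groups. If every resulting block has sign-rank at most $r$, then*
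$$\operatorname{srk}(\mathbf S)\le(m+m'-1)\,r .$$

*Proof.* Number the row groups $a=0,\dots,m-1$ and the column groups $c=0,\dots,m'-1$. Realize each block in $\mathbb R^r$. Each row $i$ then has a vector $\mathbf u_i^c$ for every column group $c$, and each column $j$ has a vector $\mathbf z_j^a$ for every row group $a$. Vectors with superscripts out of range are defined to be zero.

Use slots $b=0,\dots,m+m'-2$, each of dimension $r$, and a parameter $T>1$. For row $i$ in group $a$ and column $j$ in group $c$, define
$$\mathbf u_i=\big(T^{-(b-a)^2}\mathbf u_i^{\,b-a}\big)_b,\qquad \mathbf z_j=\big(T^{2bc}\,\mathbf z_j^{\,b-c}\big)_b .$$
The first vector depends only on the row and the second only on the column. The identity $2bc-(b-a)^2=2ac+c^2-(b-a-c)^2$ gives
$$\mathbf u_i^\top\mathbf z_j=T^{2ac+c^2}\sum_b T^{-(b-a-c)^2}\,(\mathbf u_i^{\,b-a})^\top\mathbf z_j^{\,b-c}. \tag{4}$$
As $T\to\infty$, the sum tends to its term at $b=a+c$. That term is $(\mathbf u_i^c)^\top\mathbf z_j^a$, which is nonzero and has the sign $S_{ij}$. There are finitely many entries, so one large $T$ works for all of them. ∎

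**Theorem 3.** *For every fixed even $k$ and fixed $\epsilon$,*
$$M_k(d,\epsilon)=\Theta(d^{1+2/k}),\qquad N_2(d,\epsilon)=\Theta(d^2).$$

*Proof.* Theorem 2 gives the upper bounds.

**Part 1: Construction.** Let $q\ge Q$ be a power of two and put $m=q^{k/2}$. Let $G$ be the additive group of $\mathbb F_Q$, and fix a surjective additive map $\pi:\mathbb F_q\to G$. Draw $\boldsymbol\kappa\in\mathbb F_q^{k/2}$ and $\boldsymbol\theta\in G^m$ uniformly and independently, and put
$$R_{\boldsymbol\kappa}(\alpha)=\sum_{j=1}^{k/2}\kappa_j\alpha^{2j-1}.$$
For $a\in\{1,\dots,m\}$ and $\alpha\in\mathbb F_q\setminus\{0\}$, set
$$s_{a,\alpha}=-1\iff\theta_a+\pi(R_{\boldsymbol\kappa}(\alpha))=0 .$$
There are $n=m(q-1)$ coordinates. Each equals $-1$ with probability $1/Q\in[\epsilon/2,\epsilon]$.

**Part 2: Dimension.** Group the rows by $a$ and the columns $(\boldsymbol\kappa,\boldsymbol\theta)$ by $\boldsymbol\kappa$. Inside a block, a column depends only on $\theta_a$, so the block has rank at most $Q$. Lemma 4 gives $\operatorname{srk}(\mathbf s)\le2Qm$.

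For large $d$, take the largest $q$ with $2Qq^{k/2}\le d+1$. Then $q=\Omega(d^{2/k})$ and $n=\Omega(d^{1+2/k})$. Lemma 1 turns $\mathbf s$ into an $\epsilon$-ensemble on $\mathbb R^d$.

**Part 3: Concentration.** Let $\chi:G\to\{\pm1\}$ be a nontrivial character, and put $\xi_\alpha=\chi(\pi(R_{\boldsymbol\kappa}(\alpha)))$. These signs are uniform and $k$-wise independent, by the following standard argument [10].

Take a nonempty set $\mathcal T$ of at most $k$ nonzero field elements, and let $p_l=\sum_{\alpha\in\mathcal T}\alpha^l$. If $p_1,p_3,\dots,p_{k-1}$ all vanished, then $p_{2l}=p_l^2$ would force $p_1=\dots=p_k=0$. This contradicts the nonsingularity of the Vandermonde matrix. Hence $\sum_j\kappa_jp_{2j-1}$ is uniform on $\mathbb F_q$, and $\mathbb E\prod_{\alpha\in\mathcal T}\xi_\alpha=0$.

Given weights $\mathbf v$, put $Y_a=\sum_\alpha v_{a,\alpha}\xi_\alpha$. The $\chi(\theta_a)$ are independent uniform signs, independent of $\boldsymbol\kappa$. Apply Lemma 2 conditionally on $\boldsymbol\kappa$, then the triangle inequality in $L^{k/2}$, then Lemma 2 again:
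$$\Big\|\sum_a\chi(\theta_a)Y_a\Big\|_{L^k}^2\le k\,\Big\|\sum_aY_a^2\Big\|_{L^{k/2}}\le k\sum_a\|Y_a\|_{L^k}^2\le k^2\|\mathbf v\|_2^2 . \tag{5}$$
Fourier expansion on $G$ gives
$$s_{a,\alpha}-\mathbb Es_{a,\alpha}=-\frac2Q\sum_{\chi\ne1}\chi(\theta_a)\,\chi(\pi(R_{\boldsymbol\kappa}(\alpha))).$$
There are $Q-1$ terms. By (5) and the triangle inequality, the ensemble is $k$-concentrated.

**Part 4: Pairwise independence.** Let $k=2$, so that $s_{a,\alpha}$ is determined by $\theta_a+\pi(\kappa_1\alpha)$. Two such values with different $a$ are independent and uniform. For equal $a$ and $\alpha\ne\alpha'$, their difference $\pi(\kappa_1(\alpha-\alpha'))$ is uniform, and the first value is uniform given $\kappa_1$. The pair is again uniform on $G^2$. ∎

It follows that the best guarantee obtainable from (1) with linear unit models has order exactly $d^{-k/2-1}$.

### 5.2 Value of $n$ with Multiple Switching Steps

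For $k\ge4$ the preceding ensemble is not $k$-wise independent, because all groups share $\boldsymbol\kappa$. To obtain exact independence, we switch recursively and place fresh randomness at every node of a tree. The unit models remain single linear classifiers.

Let $\Sigma$ be an alphabet of size $m$. The *nodes* are the words over $\Sigma$ of length less than $h$. A *labeling* $\kappa$ assigns an element of $\Sigma$ to every node. An *address* is a word of length $h$, and its *path* consists of its $h$ proper prefixes.

**Lemma 5.** *Let the columns of a sign matrix $\mathbf S$ be indexed by labelings, and give each row an address. Suppose $S_{i,\kappa}$ depends only on $i$ and on the labels along the path of row $i$. Then $\operatorname{srk}(\mathbf S)\le(2m-1)^h$.*

*Proof.* We use induction on $h$. For $h=0$ there is a single column. For $h\ge1$, group the rows by the first letter of their address and the columns by the label of the root. Up to repeated columns, each block is a matrix of the same kind for a subtree of height $h-1$. Apply Lemma 4. ∎

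**Theorem 4.** *For all integers $k,d\ge2$,*
$$N_k(d,\epsilon)\ \ge\ 2^{-10}\epsilon^4\,e^{-6\sqrt{\ln d}}\;d^{\,1+1/(k-1)} .$$

*Proof.* We build many linear forms over $\mathbb F_Q$, each reading one path, so that every set of at most $k$ of them is linearly independent.

**Part 1: Random forms.** Let $\Sigma=\mathbb F_Q^\ell$ and $m=Q^\ell$. Let $h\ge1$ satisfy $(2m)^h\le d$. Create $\rho\ge1$ rows at each address, so that there are $\rho m^h$ rows in total. To row $i$ with address $a_1\cdots a_h$, attach the linear form
$$L_i(\kappa)=\sum_{j=0}^{h-1}\boldsymbol\lambda_{i,j}^\top\,\kappa(a_1\cdots a_j),$$
where the $\boldsymbol\lambda_{i,j}\in\Sigma$ are independent and uniform.

Fix a nonempty set $\mathcal T$ of rows and nonzero coefficients $(c_i)_{i\in\mathcal T}$. Let $I(\mathcal T)$ be the number of nodes on their paths. The identity $\sum_{i\in\mathcal T}c_iL_i=0$ holds exactly when, at each such node $\nu$,
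$$\sum_{i\in\mathcal T:\ \nu\text{ is on the path of }i}c_i\,\boldsymbol\lambda_{i,|\nu|}=\mathbf 0 .$$
Each of these equations has probability $1/m$, and different nodes involve disjoint sets of random vectors. The identity therefore has probability $m^{-I(\mathcal T)}$.

**Part 2: Counting relations.** Let $Z_w$ be the sum of $m^{-I}$ over ordered $w$-tuples of distinct rows. Then
$$Z_1=\rho m^h\cdot m^{-h}=\rho .$$
Now extend a $w$-tuple by one row. Let $\nu$ be the last node on the new path that the tuple has already visited. There are at most $wh$ choices of $\nu$. If $|\nu|=j$, at most $\rho m^{h-j}$ rows have this last node, and each adds exactly $h-1-j$ new nodes. So each $\nu$ contributes a factor of at most $\rho m$. This gives
$$Z_{w+1}\le wh\rho m\,Z_w,\qquad\text{hence}\qquad Z_w\le\rho\,(w-1)!\,(h\rho m)^{w-1}.$$

Call a nonempty set of at most $k$ rows *bad* if its forms satisfy a linear relation with all coefficients nonzero. Up to scaling, a set of size $w$ has at most $Q^{w-1}$ coefficient vectors. The expected number of bad sets is thus at most
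$$\sum_{w=1}^kQ^{w-1}\frac{Z_w}{w!}\le2\rho\,(Qh\rho m)^{k-1}. \tag{6}$$

**Part 3: Deletion.** Set
$$\rho=\left\lfloor\frac{m^{h/(k-1)}}{4Qhm}\right\rfloor,$$
and suppose first that $\rho\ge1$. Then (6) is at most $\rho m^h/2$. Fix forms with at most this many bad sets, and delete one row from each bad set. At least $\rho m^h/2$ forms remain, and every set of at most $k$ of them is linearly independent.

For a uniformly random labeling $\kappa$, the values of the remaining forms are uniform and $k$-wise independent. Set $s_i=-1$ exactly when $L_i(\kappa)=0$. Each error rate is $1/Q$, and Lemma 5 gives $\operatorname{srk}(\mathbf s)\le d$. Lemma 1, together with $\lfloor x\rfloor\ge x/2$ for $x\ge1$, now yields
$$N_k(d,\epsilon)\ge\frac{(m^h)^{k/(k-1)}}{16\,Qhm}. \tag{7}$$
If $\rho=0$, the right side of (7) is less than $m^h\le d$, so (7) follows from Theorem 1.

**Part 4: Parameters.** Put $\tau=\sqrt{\ln d}$. Let $m$ be the least power of $Q$ with $m\ge e^\tau$, so that $m\le Qe^\tau$. Let $h$ be the largest integer with $(2m)^h\le d$.

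If $h=0$, then $d<2Qe^\tau$ and the claimed bound is less than $1$. Otherwise $1\le h\le\tau$, and
$$m^h>\frac{d}{2^{h+1}m}\ge\frac{d\,e^{-2\tau}}{2Q}.$$
Substitute this into (7), using $k/(k-1)\le2$ and $h\le e^\tau$:
$$N_k(d,\epsilon)\ge\frac{e^{-6\tau}}{64\,Q^4}\,d^{\,k/(k-1)} .$$
The theorem follows from $Q\le2/\epsilon$. ∎

For fixed $\epsilon$ and large $d$, Theorems 2 and 4 give
$$N_k(d,\epsilon)=d^{\,1+\Theta(1/k)}\qquad\text{for all }2\le k\le\tfrac1{12}\sqrt{\ln d},$$
with absolute constants in the exponent.

## 6 Consequences for Sign-Rank

**Corollary 1.** *Let $N=2^\ell$, and let $\mathbf H_N=\big((-1)^{\mathbf x^\top\mathbf y}\big)_{\mathbf x,\mathbf y\in\{0,1\}^\ell}$ be the Sylvester–Hadamard matrix. Then*
$$\sqrt N\le\operatorname{srk}(\mathbf H_N)\le2^{\lceil\ell/2\rceil}+2^{\lfloor\ell/2\rfloor}-1 .$$

*Proof.* The lower bound is Forster's [5]. For the upper bound, split the indices into nearly equal halves, $\mathbf x=(\mathbf x_1,\mathbf x_2)$ and $\mathbf y=(\mathbf y_1,\mathbf y_2)$. Group the rows by $\mathbf x_1$ and the columns by $\mathbf y_2$. Inside a block, the entry $(-1)^{\mathbf x_2^\top\mathbf y_2}(-1)^{\mathbf x_1^\top\mathbf y_1}$ is a function of the row times a function of the column. Apply Lemma 4 with $r=1$. ∎

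This realization is explicit: $T=3$ suffices in (4), because $2\sum_{j\ge1}3^{-j^2}<1$.

By [4], the unbounded-error communication complexity of inner product modulo 2 on $\ell$ bits is therefore $\ell/2+O(1)$. The rows of $\mathbf H_N$ also give $\Omega(d^2)$ halfspaces in $\mathbb R^d$ that are pairwise uncorrelated under one distribution. Hence Sherstov's quadratic bound on the statistical query dimension of halfspaces [6] has the correct order for distributions on $\mathbb R^d$.

**Corollary 2.** *Let $k$ be even, let $n+1$ be a power of two, and let $\psi$ be a nontrivial additive character of $\mathbb F_{n+1}$. The $n\times(n+1)^{k/2}$ matrix $\big(\psi(R_{\boldsymbol\kappa}(\alpha))\big)_{\alpha\ne0,\ \boldsymbol\kappa}$ has sign-rank at least $(n/k)^{k/(k+2)}$.*

*Proof.* By the argument in Part 3 of Theorem 3, a random column has uniform, $k$-wise independent entries. Apply (2) with $\gamma=1$ and $K=\sqrt k$. ∎

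For every $\delta>0$, this gives explicit matrices with $n$ rows, polynomially many columns and sign-rank $\Omega(n^{1-\delta})$. Forster's spectral bound gives $\sqrt n$ on the same matrices.

## 7 Conclusion

The feature dimension limits how many linear unit models can err independently. The limit is $d+1$ under mutual independence, $\Theta(d^2)$ under pairwise independence, and $d^{1+\Theta(1/k)}$ under $k$-wise independence. Under the $k$th-moment condition used to analyze voting, it is $\Theta(d^{1+2/k})$.

The upper bounds hold for every data distribution. The constructions use specially designed distributions with very small margins, so they do not describe typical trained ensembles.

Two questions remain open. One is the exact exponent of $N_k$ for $k>2$, which for $k=4$ lies between $4/3$ and $3/2$. The other is whether independence of logarithmic order already forces $n=O(d)$.

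## References

[1] J. Zhang, L. Cui, F. B. Gouza. On deep ensemble learning from a function approximation perspective. arXiv preprint, 2018.

[2] L. K. Hansen, P. Salamon. Neural network ensembles. *IEEE Trans. Pattern Anal. Mach. Intell.* 12, 1990.

[3] T. G. Dietterich. Ensemble methods in machine learning. *Multiple Classifier Systems*, 2000.

[4] R. Paturi, J. Simon. Probabilistic communication complexity. *J. Comput. Syst. Sci.* 33, 1986.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

[6] A. A. Sherstov. Halfspace matrices. *Computational Complexity* 17, 2008.

[7] H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. *APPROX/RANDOM*, 2022.

[8] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.

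[9] R. Ahlswede, N. Cai, S.-Y. R. Li, R. W. Yeung. Network information flow. *IEEE Trans. Inf. Theory* 46, 2000.

[10] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[11] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.* 33, 2004.
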